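# An Alexander–Hirschowitz Theorem for Deep Polynomial Networks of Constant Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dimension of the functional variety of a deep network with $r$-th power activations, one output, and hidden layers of a common width. For two inputs we determine this dimension for every width, every depth and every $r\ge2$. It is the smaller of the ambient dimension and an explicit parameter count, with no exceptional cases. For any fixed number of inputs and any fixed $r$, we prove the same formula outside a window of vanishing relative size around the point where the two quantities meet. Consequently, for a set of widths of density one the formula holds at all depths. At depth $h$, the least width that fills the $N$-dimensional ambient space is asymptotic to $\sqrt{2N/h}$. The proofs turn the network into an interpolation problem whose conditions sit on the edges of a complete graph.

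## 1 Introduction

A neural network with power activations computes polynomials, and the polynomials available to one architecture are dense in an algebraic variety. Kileel, Trager and Bruna [9] proposed the dimension of this variety as a measure of expressivity. They asked how it depends on the architecture, and when the variety is *filling*, that is, equal to its ambient space.

With one hidden layer and one output, the Alexander–Hirschowitz theorem [1] answers both questions. Apart from a short list of exceptions, each parameter adds a dimension until the ambient space is full. In this paper we prove a counterpart for deep networks of constant hidden width, at a fixed activation degree such as $r=2$. The early layers of a wide network are redundant, so the parameter count must be corrected. We show that the corrected count is the true dimension, always for two inputs (Theorem 7) and outside a narrow window for more inputs (Theorem 8).

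The shallow problem concerns tangent spaces at independent points, one for each neuron. In a deep network, each *pair* of neurons contributes tangent vectors, so moving one neuron changes the contribution of all the others. Most of our work goes into controlling this interaction.

### 1.1 Related work

Exact dimension formulas for deep networks are known mainly for large activation degrees or for widths that do not increase. The first regime was studied in [9] and by Finkel, Rodriguez, Wu and Yahl [6], who also treat networks whose input, hidden and output widths all agree. Usevich, Borsoi, Dérand and Clausel [15] prove identifiability for non-increasing widths, and for hidden width $w$ when $r\ge 2w-1$. Massarenti and Mella [13] give a geometric proof of the latter dimension statement. For fixed $r$ and input dimension, these criteria allow only bounded $w$. Small architectures are computed in [9], by Kubjas, Li and Wiesmann [11], and by Dao and Rodriguez [3].

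For $n$ inputs, Theorem 10 of [9] shows that constant width of order $N^{n/(2n-1)}$ is filling. Constructions in the style of Paterson and Stockmeyer [14] have width of the order of the square root of the number of coefficients; see [10] for a recent multivariate version. Theorem 7 includes the generic number of $r$-th powers needed to write a binary form of degree $r^{h-1}$, which is known from [12].

Our tools have classical sources. Colliding interpolation points goes back to Hirschowitz [8]. Toric degenerations and torus weights were applied to secant varieties in [2, 4], and our argument that one relation forces many is modeled on Zak's superadditivity of secant defects [16]. We also use the Lindström–Gessel–Viennot lemma [7] and Pólya's condition for Birkhoff interpolation [5].

**Main contributions.**

- We give the exact dimension of every two-input, single-output network of constant hidden width (Theorem 7).
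- For any number of inputs, we give the exact dimension outside a window of vanishing relative size (Theorem 8), and hence at all depths for almost all widths (Corollary 9).
- We find the minimal filling width asymptotically, including the leading constant (Corollary 10).

**Notation.** We write $S_k$ for the complex forms of degree $k$ in $n$ variables and $N_k=\binom{n+k-1}{k}$ for its dimension. Intervals are intervals of integers. "Generic" means in a non-empty Zariski-open set.

## 2 Basic setup

Fix $n,r,h\ge2$ and $w\ge 1$. The architecture $\mathbf d=(n,w,\dots,w,1)$, with $h-1$ hidden layers, computes
$$p_\theta(x)=W_h\rho_rW_{h-1}\cdots\rho_rW_1x,$$
where $\rho_r$ raises each coordinate to the $r$-th power. The output is a form of degree $D=r^{h-1}$. The *functional variety* $\mathcal V_{\mathbf d,r}$ is the Zariski closure of the set of outputs, in a space of dimension $N=N_D$. Its dimension is the generic rank of the Jacobian of $\theta\mapsto p_\theta$, and so is the same for real and complex weights.

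**Definition 1.** Let $s\ge0$ be least such that $N_{r^{s+1}}-N_{r^s}\ge w-1$. Put $\mu=r^s$ and $g=h-2-s$. The *parameter count* is
$$P=wN_\mu+g\,w(w-1)-\begin{cases}\binom w2&\text{if } r=2,\\ 0&\text{if } r\ge3.\end{cases}$$
If $g<0$, or if $r=2$, $g=0$ and $w>N_\mu$, we instead set $P=\infty$.

The first term counts the $w$ forms of degree $\mu$ that enter the activation in layer $s+1$. Each later hidden layer adds a matrix, up to rescaling its neurons. For $r=2$, the output is also invariant under an orthogonal group acting on the last hidden layer.

**Proposition 2.** *We have $\dim\mathcal V_{\mathbf d,r}\le\min(P,N)$. If $P=\infty$, the architecture is filling.*

### 2.1 Examples

**Example 3.** If $h=2$, $r\ge3$ and $s=0$, then $P=wn$. This is the count in the Alexander–Hirschowitz theorem.

**Example 4.** Let $n=r=2$ and $h=8$, so $N=129$. At width $5$ there are $130$ weights up to rescaling, and the naive bound of [9, Theorem 14] permits filling. However, $P=95$. At width $6$ we have $P=129$, so filling requires every counted parameter to be independent of the rest. Theorem 7 shows that the dimensions are indeed $95$ and $129$.

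### 2.2 Objectives

Our goal is equality in Proposition 2. When $P\ge N$, equality means that the architecture is filling. When $P\le N$, it means that a generic output determines the forms in layer $s+1$ and all later weights, up to the symmetries just described and finitely many choices.

## 3 Architecture dimensions

### 3.1 Deep networks and interpolation

We evaluate the Jacobian at networks whose upper hidden layers have identity weight matrices. Put $E=D/\mu=r^{g+1}$.

**Lemma 5.** *If $g\ge0$, then for any $u_1,\dots,u_w\in S_\mu$ the dimension of $\mathcal V_{\mathbf d,r}$ is at least that of*
$$T(u)=\sum_j u_j^{E-1}S_\mu+\operatorname{span}\{u_j^{E-e}u_k^{e}:\ j\ne k,\ e=r,r^2,\dots,r^g\}.$$

For $u_j$ a power of a linear form, the $j$-th summand is dual to vanishing with multiplicity $\mu+1$ at a point. The remaining generators are the new conditions, with one family of edges for each layer.

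### 3.2 Two inputs

For binary forms this interpolation problem always has maximal rank. Let
$$\{\alpha_1<\dots<\alpha_m\}=\{r^i\mu,\ D-r^i\mu:\ 1\le i\le g\}.$$

**Proposition 6.** *Let $n=2$ and $g\ge0$, and let $l_j=x+a_j$ with $a_1,\dots,a_w$ generic. The polynomials*
$$l_j^{\gamma}\quad(D-\mu\le\gamma\le D),\qquad l_k^{D-\alpha_i}l_j^{\alpha_i}\quad(k<j,\ 1\le i\le m)$$
*span a space of dimension $\min\big(w(\mu+1)+m\binom w2,\ D+1\big)$.*

**Theorem 7 (Exact dimension).** *For $\mathbf d=(2,w,\dots,w,1)$ and all $r\ge2$, $h\ge2$, $w\ge1$,*
$$\dim\mathcal V_{\mathbf d,r}=\min(P,N).$$

Table 1 lists some values given by the theorem.

*Table 1: Minimal constant filling widths for $r=2$, $n=2$.*

| Depth $h$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| Ambient dimension | 5 | 9 | 17 | 33 | 65 | 129 | 257 | 513 | 1025 | 2049 |
| Minimal filling width | 2 | 3 | 3 | 4 | 5 | 6 | 8 | 11 | 14 | 19 |
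| Dimension at width one less | 2 | 7 | 9 | 24 | 50 | 95 | 210 | 485 | 923 | 1971 |

## 4 General results

We now allow any number of inputs.

**Theorem 8 (Any number of inputs).** *Fix $n,r\ge2$ and $\eta>0$. There is $w_0$ such that the following hold for all $w\ge w_0$ and all depths $h$.*

1. *If $P\le(1-\eta)N$, then $\dim\mathcal V_{\mathbf d,r}=P$.*
2. *If $P\ge(1+\eta)N$, then $\mathcal V_{\mathbf d,r}$ is filling.*

Each extra layer multiplies $N$ by about $r^{n-1}$, so for most widths no depth falls in the excluded window.

**Corollary 9.** *Fix $n,r\ge2$. For all $w$ in a set of natural density one, $\dim\mathcal V_{\mathbf d,r}=\min(P,N)$ at every depth.*

**Corollary 10.** *Fix $n,r\ge2$. As $h\to\infty$, the least $w$ for which $(n,w,\dots,w,1)$ is filling equals $(1+o(1))\sqrt{2N/h}$.*

At this width $s\sim h/2$. The lower half of the network produces generic forms, and almost every weight in the upper half contributes a dimension.

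## 5 Conclusion

For deep networks of constant width, we have shown that a corrected parameter count gives the dimension at fixed activation degree. The result is complete for two inputs. For $n\ge3$ we do not settle the window $P/N=1+o(1)$, nor small widths, where the shallow case already has exceptions. We expect only finitely many exceptions for each $n$ and $r$. Varying widths and several outputs are not treated here.

## A Technical proofs

### A.1 The parameter count and the tangent space

*Proof of Proposition 2 and Lemma 5.* We first show that for $i\le s$, the $w$ forms of degree $r^i$ computed by a layer $i+1$ of width $w$ can be any generic tuple. This is clear for $i=0$. Suppose it holds in degree $k=r^i$ with $i<s$. At $W=I$, the differential of $(u,W)\mapsto W\rho_r(u)$ has image
$$\bigoplus_j\Big(u_j^{r-1}S_k+\operatorname{span}\{u_{j'}^r:j'\ne j\}\Big).$$
The $r$-th powers span $S_{rk}$, so each generic $u_{j'}^r$ enlarges the $j$-th summand until it is full. Since $N_k+w-1\ge N_{rk}$, the differential is onto.

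In particular, the architecture is filling if $g<0$. If $g\ge0$, we may take $u\in S_\mu^w$ and $W_{s+2},\dots,W_h$ as the parameters. Set $W_{s+2}=\dots=W_{h-1}=I$ and $W_h=(1,\dots,1)$, so that the output is $\sum_j u_j^E$. Varying $u_j$ gives $u_j^{E-1}S_\mu$. Varying entry $(j,k)$ of $W_{s+1+i}$ gives $(E/e)u_j^{E-e}u_k^e$ with $e=r^i$. This proves Lemma 5. If $r=2$, $g=0$ and $w>N_\mu$, generic $u_j$ span $S_\mu$, so $T(u)=S_D$.

For the upper bound, rescale the last hidden layer so that $W_h=(1,\dots,1)$. This leaves $wN_\mu+gw^2$ parameters. Rescaling the neurons in layers $s+1,\dots,h-2$ preserves the output and acts freely at a generic point, which removes $gw$ dimensions. For $r=2$, the group $O(w)$ also acts, on $W_{h-1}$ if $g\ge1$ and on $u$ if $g=0$. The combined action is generically free, since $W_{h-1}$ is invertible in the first case and the $u_j$ are independent in the second. ∎

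### A.2 Binomial matrices

Let $R_{<p}$ denote the univariate polynomials of degree less than $p$. A set of polynomials *covers* a set $Q$ of integers if the coefficients of $x^q$, $q\in Q$, take arbitrary values on its span. We say $Q$ is *matched* to a list of polynomials if each $q\in Q$ can be assigned its own member of the list with non-zero coefficient of $x^q$.

**Lemma 11.** *Let $A,B\subset[0,D]$ satisfy $|A\cap[0,\lambda]|+|B\cap[0,\lambda]|\le\lambda+1$ for all $\lambda\ge 0$. Then the list*
$$(1+x)^{D-a}\quad(a\in A),\qquad x^b(1+x)^{D-b}\quad(b\in B)$$
*covers every set matched to it.*

*Proof.* Discard unassigned polynomials, so that the coefficient matrix is square. Order the list by decreasing $a$, followed by increasing $b$. Both endpoints of the supports are then non-decreasing, so the order-preserving assignment is also a matching.

The coefficient of $x^q$ counts lattice paths with up and right steps from the source $(0,a)$ or $(b,0)$ to $(q,D-q)$. These points lie in order on the boundary of a triangle. By the Lindström–Gessel–Viennot lemma, the determinant is the number of families of vertex-disjoint paths. It suffices to build one family, which we do backwards.

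Suppose the paths have been traced back to distinct points with coordinate sum $\lambda$, each coordinatewise at least its source. Remove those that are at their sources. By hypothesis at most $\lambda$ remain, on $\lambda+1$ points. Let the $A$-paths step left, except those in the maximal run of $A$-paths at $(0,\lambda),(1,\lambda-1),\dots$, which step down. Symmetrically, let the $B$-paths step down, except those in the maximal run of $B$-paths starting at $(\lambda,0)$, which step left.

A collision would force the two runs to be adjacent and occupy all $\lambda+1$ points, which is impossible. The $i$-th path of the first run has $a\le\lambda-i$, so its step down is allowed, and likewise for the second run. Thus the construction continues to the sources. ∎

The next lemma is a form of Pólya's condition (compare [5]).

**Lemma 12.** *Let $\Gamma_1,\dots,\Gamma_v$ be finite sets of exponents. For generic $a_1,\dots,a_v$, the powers $(x+a_j)^\gamma$ with $\gamma\in\Gamma_j$ cover every set matched to them.*

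*Proof.* Again assume the matrix is square. The case $v=1$ is Lemma 11 with $B=\emptyset$. For $v>1$, expand the determinant along the rows of $a_1$. By induction, the non-zero terms correspond to subsets $Q_1\subset Q$ matched to $\Gamma_1$ whose complement is matched to the other powers. Such a term is a monomial in $a_1$, of degree $\sum\Gamma_1-\sum Q_1$.

The two matching conditions say that $q\mapsto|Q_1\cap[0,q]|$ lies between two fixed functions. The functions that occur are therefore closed under pointwise maximum. So a unique $Q_1$ has least sum, and its term cannot cancel. ∎

### A.3 Sending a point to infinity

We work over $\mathbb C(\epsilon)$, and $O(\epsilon^k)$ refers to the order at $\epsilon=0$. The *limit* of a space $C$ of polynomials consists of the values at $\epsilon=0$ of its elements with coefficients $O(1)$. It has the same dimension as $C$. The *$y$-limit* is defined in the same way in the variable $y=\epsilon x$.

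We say that $C$ *reaches* $p$ if, for each $q<p$, it contains a polynomial
$$x^q+\sum_{q'\ge p}O(\epsilon^{q'-p+1})\,x^{q'}.$$
In that case its limit contains $R_{<p}$. If the $y$-limit covers $[0,p)$, then $C$ contains polynomials $y^q+\sum_{q'\ge p}O(1)y^{q'}$, and so $C$ reaches $p$.

Fix generic $a_1,\dots,a_v$ and integers $\alpha,t\ge 0$ with $v\le\alpha$ and $t+v\le D-\alpha$. Let $U_\alpha$ be the span of the $(x+a_j)^\alpha$. By Vandermonde, it has a monic basis $f_0,\dots,f_{v-1}$ with $\deg f_i=\alpha-i$. The product space $U_\alpha R_{<t}$ is spanned by the $(x+a_j)^\gamma$ with $\gamma\in[\alpha,\alpha+t)$. Put
$$H_\alpha=U_\alpha R_{<t}+(1+\epsilon x)^{D-\alpha}U_\alpha,\qquad \psi=\sum_{\sigma\ge0}\binom{D-\alpha}{t+\sigma}\epsilon^\sigma x^{t+\sigma}.$$
Then $\psi U_\alpha\subset H_\alpha$, so
$$\text{the limit of }H_\alpha\text{ contains }U_\alpha R_{<t+1}.\tag{1}$$
The following lemma applies when too few degrees up to $\alpha+t$ remain unused for (1) to account for all of $H_\alpha$.

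**Lemma 13.** *Let $t\ge1$, $1\le\kappa<v$ and $p=\alpha+t+\kappa-(t+1)v\ge0$. If $C$ reaches $p$, then $C+H_\alpha$ reaches $\alpha+t+\kappa$.*

*Proof.* Put $z=\alpha+t$.

*Step 1: the degrees below $z$.* For $\kappa\le j\le v$, let $U^j$ be the span of the first $j$ generators of $U_\alpha$, and set
$$Y_j=U^jR_{<t}+x^t\{f\in U^j:\deg f\le\alpha-\kappa\},\qquad\lambda_j=(t+1)j-\kappa\ge\kappa.$$
We claim that $Y_j$ covers $[z-\lambda_j,z)$. For $j=\kappa$ this follows from Lemma 12.

For the inductive step, put $a_{j+1}=1/\zeta$. Choose $f\in U^j$, with coefficients $O(\zeta^{1-\kappa})$, that has the same top $\kappa$ coefficients as $(x+a_{j+1})^\alpha$. Then $Y_{j+1}$ contains $(\zeta x)^\sigma(1+\zeta x)^\alpha$ for $\sigma<t$, as well as
$$\zeta^zx^t\big((x+a_{j+1})^\alpha-f\big)=(\zeta x)^t(1+\zeta x)^\alpha+O(\zeta^{z-\kappa+1}).$$
By Lemma 11, the polynomials $x^\sigma(1+x)^\alpha$ with $\sigma\le t$ cover the $t+1$ integers in $[z-\lambda_{j+1},z-\lambda_j)$. For $q$ in this interval, take the combination that isolates $q$ there and divide by $\zeta^q$. Since $q<z-\kappa$, the result tends to $x^q$ modulo $R_{<z-\lambda_{j+1}}$ as $\zeta\to0$. The space $Y_j$ does not depend on $\zeta$, so the claim follows. In particular, $Y_v$ covers $[p,z)$.

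*Step 2: the degrees from $z$ on.* For $\sigma\ge 0$, the coefficient of $x^{z+\sigma}$ vanishes on $U_\alpha R_{<t}$, and in $f_i\psi$ it equals
$$\epsilon^{\sigma+i}\left[\binom{D-\alpha}{t+\sigma+i}+O(\epsilon)\right].\tag{2}$$
Use $C$ to clear all coefficients below $p$ in these polynomials. This changes the coefficients in $[p,z)$ by $O(\epsilon)$. It changes that of $x^{z+\sigma}$ by $O(\epsilon^{\sigma+\kappa})$, because $z-p\ge\kappa$.

The space $U_\alpha R_{<t}$ and the $f_i\psi$ with $i\ge\kappa$ specialize to $Y_v$ at $\epsilon=0$. By Step 1, they therefore yield polynomials
$$x^q+\sum_{\sigma\ge0} O(\epsilon^{\sigma+\kappa})x^{z+\sigma},\qquad q\in[p,z).$$
Use these to clear the coefficients in $[p,z)$ of the $f_i\psi$ with $i<\kappa$. Formula (2) remains true for those $i$.

The matrix $\binom{D-\alpha}{t+\sigma+i}$, with $0\le\sigma,i<\kappa$, consists of the coefficients in $[z,z+\kappa)$ of the polynomials $x^{\alpha-i}(1+x)^{D-\alpha}$. These have the same span as the $x^b(1+x)^{D-b}$ with $b\in(\alpha-\kappa,\alpha]$, so the matrix is invertible by Lemma 11. We obtain
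$$x^{z+\sigma}+\sum_{\sigma'\ge\kappa}O(\epsilon^{\sigma'-\sigma})x^{z+\sigma'},\qquad 0\le\sigma<\kappa.$$
Back substitution now gives the required polynomial for every $q<z+\kappa$. ∎

### A.4 Two inputs

*Proof of Proposition 6.* We have $(r-1)\mu\ge w-1$. Hence, if $m\ge1$, consecutive terms of $\mu,\alpha_1,\dots,\alpha_m,D-\mu$ differ by at least $w-1$. For $0\le t\le w$ and $0\le i\le m$, put
$$p_i(t)=t(\mu+1)+m\binom t2+i\,t(w-t).$$
This is increasing in $t$. Let $T(t,k)$ be the span of the following polynomials, for generic $a_{t+1},\dots,a_w$:

- the monomials $x^q$ with $q<p_k(t)$ and $q\le D$;
- the powers $l_j^\gamma$ with $j>t$, where $\gamma\in[D-\mu,D]$ or $\gamma\in[\alpha_i,\alpha_i+t)$ for some $i>k$;
- the products $l_{j'}^{D-\alpha_i}l_j^{\alpha_i}$ with $t<j'<j$ and any $i$.

The space in the proposition is $T(0,0)$, and every $T(w,k)$ has the claimed dimension. Call $(t,k)$ *admissible* if
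$$\alpha_i\le p_k(t)\ \text{ for }i\le k,\qquad p_i(t)\le\alpha_i+t\ \text{ for }i>k.\tag{3}$$
The pair $(0,0)$ is admissible. Given an admissible $(t,k)$ with $t<w$ and $T(t,k)\neq R_{<D+1}$, we find $k'$ with two properties:

- $\dim T(t,k)\ge\dim T(t+1,k')$;
- either $(t+1,k')$ is admissible, or $T(t+1,k')=R_{<D+1}$.

By induction this gives the lower bound on $\dim T(0,0)$. The upper bound is clear.

*Step 1: choice of $k'$.* Put $v=w-t-1$ and $p=p_k(t)$. For $i>k$ put $\kappa_i=p_i(t+1)-\alpha_i-t$, so that
$$\kappa_i-\kappa_{i-1}=(t+1)v-(\alpha_i-\alpha_{i-1}).\tag{4}$$
Let $k'\ge k$ be maximal with $\kappa_{k+1}\ge\dots\ge\kappa_{k'}\ge2$. Let $k^*$ be the last index in $(k,k']$ with $\kappa_{k^*}\ge v$, or $k^*=k$ if there is none. If $t=0$, then all $\kappa_i\le1$, so $k'=k$.

Set $a_{t+1}=1/\epsilon$, so that $l_{t+1}$ is proportional to $1+y$. Form $U_\alpha$ and $H_\alpha$ from the $v$ later points.

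*Step 2: the moving point.* Let $C\subset T(t,k)$ be spanned by $R_{<p}$, the listed powers of $l_{t+1}$, the spaces $(1+y)^{D-\alpha_i}U_{\alpha_i}$ for $i\le k$, and the $H_{\alpha_i}$ for $k<i\le k^*$. Put $p^*=p_{k^*}(t+1)$. By (3) and (4), the intervals
$$I_i=[\alpha_i+t-tv,\ \alpha_i+t),\qquad k<i\le k^*,$$
are disjoint and lie in $[p,p^*)$. By Lemma 12, $U_{\alpha_i}R_{<t}$ has elements of every degree in $I_i$. So the $y$-limit of $C$ contains $y^q$ for $q<p$ and for $q\in\bigcup I_i$. It also contains:

(a) $(1+y)^\gamma$ for $\gamma\in[\alpha_i,\alpha_i+t)$ and $i>k$;

(b) $(1+y)^\gamma$ for $\gamma\in[D-\mu,D]$;

(c) $y^b(1+y)^{D-b}$ for $b\in(\alpha_i-v,\alpha_i]$ and $i\le k^*$.

This list satisfies the hypothesis of Lemma 11. Indeed, the $\alpha_i$ are symmetric under $\alpha\mapsto D-\alpha$. So, apart from $[0,\mu]\subset A$, the sets $A$ and $B$ lie in the intervals $(\alpha_i-t,\alpha_i]$ and $(\alpha_i-v,\alpha_i]$ respectively. Since $t+v=w-1$, the sets $A$ and $B-t$ are disjoint sets of non-negative integers.

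Let $Q=[p,p^*)\setminus\bigcup I_i$. It has $(m-k)t+(\mu+1)+k^*v$ elements, as many as the list. Assign them in increasing order to (a), then (b), then (c), each by increasing $\gamma$ or $b$.

- For (a), condition (3) shows that $[p,\alpha_i+t)$ contains at least $\alpha_i+t-p-(i-k)tv\ge(i-k)t$ integers outside the intervals $I_{i'}$. So each $\gamma$ receives some $q\le\gamma$.
- For (b), any set of at most $\mu+1$ integers in $[0,D]$ is matched to these powers.
- For (c) with $i\le k$, every $q\in Q$ satisfies $q\ge p\ge\alpha_i$. For $k<i\le k^*$, the number of $q\in Q$ with $q\ge\alpha_i+t$ is $\kappa_i+(k^*-i)v\ge(k^*-i+1)v$. So each $b$ receives some $q\ge b$.

Thus $Q\cap[0,D]$ is matched to the list, and the $y$-limit of $C$ covers $[0,p^*)\cap[0,D]$. Since $T(t,k)\ne R_{<D+1}$, we have $p^*\le D$, and $C$ reaches $p^*$.

*Step 3: the dimension inequality.* For $k^*<i\le k'$ we have $t\ge1$ and $2\le\kappa_i<v$. Apply Lemma 13 to these $H_{\alpha_i}$ in increasing order. It follows that the limit of $T(t,k)$ contains $R_{<p'}$, where $p'=p_{k'}(t+1)$. By (1), it contains $U_{\alpha_i}R_{<t+1}$ for $i>k'$. The other generators of $T(t+1,k')$ belong to $T(t,k)$ and do not involve $\epsilon$. Hence $\dim T(t,k)\ge\dim T(t+1,k')$.

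*Step 4: admissibility.* The first condition in (3) holds for $(t+1,k')$. The second says that $\kappa_i\le1$ for $i>k'$. Suppose it fails. By maximality of $k'$, there is an *ascent*, meaning an index $i\ge k+2$ with $\kappa_i>\kappa_{i-1}$. For any ascent, (3) and (4) give $t,v\ge1$ and
$$\alpha_i-\alpha_{i-1}<(t+1)v\le2tv,\qquad\alpha_{i-1}\ge t\mu+(i-1)t(v+1).$$
We claim that $v\ge r$ and that all later indices are ascents. There are three cases.

- If $\alpha_i\le D/2$, then $\alpha_i-\alpha_{i-1}=(r-1)\alpha_{i-1}\ge2tv$, using $(r-1)\mu\ge v$. So this case does not occur.
- If $\alpha_{i-1}<D/2<\alpha_i$, then $r\ge3$ and the gap is $(r-2)\alpha_{i-1}$. This forces $r=3$ and $i=m=2$. Then $(t+1)v>t(\mu+v+1)$, which gives $v\ge3$.
- If $\alpha_{i-1}\ge D/2$, the later gaps decrease, so all later indices are ascents. The last gap is $r(r-1)\mu\ge r(t+1)$, which gives $v>r$.

It follows that $\kappa_m\ge2$ and that $\kappa_m\ge\kappa_j$ for all $j>k'$.

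Let $c(q)$ count the listed powers $l_j^\gamma$ in $T(t+1,k')$ with $\gamma\ge q$. By Lemma 12, we have $T(t+1,k')=R_{<D+1}$ provided that $q+c(q)\ge D+1$ on $[p',D]$. The function $q+c(q)$ does not increase along a run of consecutive exponents, it increases between runs, and it equals $D+1$ at $q=D+1$. At the point $q=\alpha_j+t+1$ just after a run, with $j>k'$, its value is
$$p_m(t+1)+1-\kappa_j+v(\mu+1)\ \ge\ \alpha_m+t+1+v(\mu+1)\ \ge\ D+1,$$
since $\alpha_m=D-r\mu$. For $p'\le q\le\alpha_{k'+1}$ its value is at least $p_m(t+1)+v(\mu+1)\ge D+1$. This proves the inequality on all of $[p',D]$. ∎

*Proof of Theorem 7.* Assume $P<\infty$, and take $u_j=l_j^\mu$ in Lemma 5. After dehomogenizing, $T(u)$ is the space in Proposition 6. We have $m=2g$, except that $m=2g-1$ when $r=2$ and $g\ge1$. In all cases $w(\mu+1)+m\binom w2\ge P$, and Proposition 2 completes the proof. ∎

### A.5 Cutting the simplex into cubes

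Put $d=n-1$, and regard $S_k$ as the polynomials of degree at most $k$ in $d$ variables. Let $B_k$ be the polynomials of degree at most $k$ in each variable. We use apolarity in its standard form: the annihilator of $l^{k-\nu}S_\nu\subset S_k$ consists of the polynomials of degree at most $k$ whose $\nu$-jet vanishes at the point dual to $l$.

Fix positive integers $\ell,e_0,w',\omega$ with $w'\le\omega^d$. Let $M$ be a set of monomials of degree $E$ in $z_1,\dots,z_{w'}$. For generic $u^{(1)},\dots,u^{(c)}\in B_\ell^{w'}$, let $\mathrm{rk}_c(M)$ be the rank of the vectors
$$\big(f(u^{(1)}),\dots,f(u^{(c)})\big),\qquad f\in M.$$
Define $\overline{\mathrm{rk}}_c(M)$ in the same way, but read each entry $f(u)$ modulo $F(u)=\sum_ju_j^{E-e_0}B_{\ell e_0}$.

**Lemma 14.** *If a linear functional strictly separates the exponents of $M_1$ from those of $M_2$, then*
$$\mathrm{rk}_{c_1+c_2}(M_1\cup M_2)\ge\mathrm{rk}_{c_1}(M_1)+\mathrm{rk}_{c_2}(M_2).$$
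*The same holds for $\overline{\mathrm{rk}}$.*

*Proof.* Choose an integral functional $\tau$ and an integer $\tau_0$ with $\tau<\tau_0$ on $M_1$ and $\tau>\tau_0$ on $M_2$. In the first $c_1$ tuples, multiply $u_j$ by $\epsilon^{\tau(z_j)}$. This does not change $F(u)$. Divide the corresponding columns by $\epsilon^{\tau_0}$, and multiply the row of each $f\in M_1$ by $\epsilon^{\tau_0-\tau(f)}$. As $\epsilon\to0$, the matrix becomes block diagonal with the two required blocks. ∎

For disjoint sets $J,K$ of indices, put $M(J,K,e)=\{z_j^{E-e}z_k^e:j\in J,\ k\in K\}$. If $K$ is split into two parts, the degree in the variables of one part separates the two resulting sets of monomials.

**Lemma 15.** *Let $M=M(J,K,e)$.*

1. *If $|J|=a^d$, $|K|=b^d$, $b\le\ell e$ and $ab\ge\ell E$, then $\mathrm{rk}_1(M)\ge(\ell(E-e))^d$.*
2. *If $|J|\le a^d$, $|K|\le b^d$, $a,b\le\omega$, $b\le\ell(e-e_0)$ and $ab+2\omega(\ell e_0+1)\le\ell(E-e)$, then $\overline{\mathrm{rk}}_1(M)=|M|$.*

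*Proof.*  Take generic $a_i,b_k$ and consider the univariate polynomials
$$(x+a_i)^{\ell(E-e)}(1+\epsilon b_kx)^{\ell e},\qquad i\le a,\ k\le b.$$
The limit of their span contains $(x+a_i)^{\ell(E-e)}R_{<b}$. In case 1, its dimension is therefore at least $\ell(E-e)$ by Lemma 12.

In case 2, adjoin $(x+a_i)^\gamma$ and $(1+\epsilon b_kx)^\gamma$ for $i,k\le\omega$ and $\ell(E-e_0)\le\gamma\le\ell E$. By Lemma 12, the span of the last family has limit $R_{<\omega(\ell e_0+1)}$. The other limiting polynomials are distinct powers of the $x+a_i$, with exponents at least $\ell(E-e)$. By Lemma 12 again, the whole list is independent.

Now take $d$-fold tensor products. That is, let $u_k$ for $k\in K$ run over distinct products $\prod_{\sigma=1}^d(1+\epsilon b_{k_\sigma}x_\sigma)$ with $k_\sigma\le b$. Let the other $u_j$ run over distinct products $\prod_{\sigma=1}^d(x_\sigma+a_{i_\sigma})$, with $i_\sigma\le a$ when $j\in J$. Both statements follow by semicontinuity. ∎

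Let $c$ be the number of cubes $(\ell+1)q+[0,\ell]^d$, $q\in\mathbb N^d$, contained in the Newton simplex $\Delta$ of $S_\mu$. Counting lattice points gives, for $\ell=o(\mu)$,
$$c\,\big((\ell+1)E\big)^d=\big(1+O(\ell/\mu)\big)N.\tag{5}$$

**Lemma 16.** *Let $u\in S_\mu^{w'}$ be generic.*

1. *The forms $f(u)$, $f\in M$, span a space of dimension at least $\mathrm{rk}_c(M)$.*
2. *Suppose $\overline{\mathrm{rk}}_c(M)=|M|$ and $2d^2\ell\omega e_0\le E$. Then the sum $\sum_ju_j^{E-e_0}S_{\mu e_0}$ is direct, and the $f(u)$ are independent modulo it.*

*Proof.* Let $\phi$ be a convex piecewise linear function on $\mathbb R$, integral on $\mathbb Z$, that breaks exactly at the integers congruent to $0$ or $-1$ modulo $\ell+1$. The domains of linearity of $\nu(q)=\sum_i\phi(q_i)$ subdivide $\Delta$ into full-dimensional cells. The $c$ disjoint cubes are among them.

Write $f\in S_{k\mu}\otimes\mathbb C(\epsilon)$ as $\sum_qf_q\epsilon^{k\nu(q/k)}x^q$. If all $f_q=O(1)$, define the restriction of $f$ to a cell $G$ as $\sum_{q\in kG}f_q(0)x^q$. This amounts to rescaling by powers of $\epsilon$ and setting $\epsilon=0$, so it is multiplicative. Choose each $u_j$ with generic constant coefficients in this basis. The restrictions to the cubes are then independent generic tuples, up to monomial factors. This proves part 1.

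For part 2, we first show that on every cell $G$ the restricted sum $\sum_ju_j^{E-e_0}\operatorname{span}\{x^q:q\in e_0G\}$ is direct. After a translation, $G$ contains the unit simplex and lies in its $d\ell$-fold dilation. So we may specialize the $u_j$ to linear polynomials dual to points of a grid with $\omega^d$ points, and replace the span by $S_k$ with $k=d\ell e_0$. By tensor-product Hermite interpolation, polynomials of degree $d\omega(k+1)\le E$ have arbitrary $k$-jets on the grid. Directness follows by apolarity.

Now suppose there is a relation among the $f(u)$ and the spaces $u_j^{E-e_0}S_{\mu e_0}$. Normalize it so that its coefficients are $O(1)$ and do not all vanish at $\epsilon=0$. Restricting to the cubes shows that the coefficients of the $f(u)$ vanish at $\epsilon=0$. Restricting to every cell shows that the others do too, a contradiction. ∎

The last lemma lets us fill a small remaining codimension.

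**Lemma 17.** *Let $T\subset S_D$ have codimension $k$, and let $b=\lfloor\mu/d\rfloor\ge1$. For a generic linear form $l$, adding $l^{D-\mu}S_\mu$ lowers the codimension by at least*
$$\min\left(b^d,\ \frac{k}{d\lceil D/b\rceil^{d-1}}\right).$$

*Proof.* Let $G$ be a vector of polynomials forming a basis of the annihilator of $T$, and fix a graded monomial order. Let $\Sigma$ consist of those $q$ for which $\partial^qG$ is not a $\mathbb C(x)$-combination of earlier derivatives. Then $|\Sigma|=k$ and $\Sigma\subset[0,D]^d$. Differentiating a relation shows that $\Sigma$ is closed under lowering coordinates.

By apolarity, the drop in codimension is the number of $q\in\Sigma$ with $|q|\le\mu$, which is at least $|\Sigma\cap[0,b]^d|$. If $(b,\dots,b)\in\Sigma$, we are done. Otherwise some fixed coordinate is less than $b$ for at least $k/d$ elements of $\Sigma$. Divide their other coordinates by $\lceil D/b\rceil$ and round down. This maps them into $\Sigma\cap[0,b]^d$, with fibers of size at most $\lceil D/b\rceil^{d-1}$. ∎

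### A.6 Any number of inputs

Put $L=\log w$. Asymptotic notation refers to $w\to\infty$ and is uniform in $h$. By Definition 1 we have $\mu^d\asymp w$, and hence $N\asymp wE^d$. When $P$ is finite, $P\asymp(g+1)w^2$, and $P\sim gw^2$ if $g\to\infty$.

*Proof of Theorem 8, part 1.* Since $P\le N$ and $E=r^{g+1}$, we have $g\gtrsim L$ and $E^d\gtrsim wL$. Fix $\ell\ge8d^2$ such that
$$(1-\eta)\Big(1+\frac1\ell\Big)^2\Big(\frac{\ell+1}{\ell-1}\Big)^d<1.\tag{6}$$
Put $\Lambda=\lceil2\log_2L\rceil$ and $\omega=\lceil(2w)^{1/d}\rceil$. Choose a multiple $w'$ of $2^\Lambda$ with $w'\sim(1+1/\ell)w$. Let $e_0$ be the largest power of $r$ with $\omega e_0\le E/\ell^2$. Then $e_0^d\gtrsim L$, and only $O(L)$ of the exponents $e=r,\dots,r^g$ exceed $e_0$. Call $z_j^{E-e}z_k^e$ an *upper* monomial if $j\ne k$ and $e>e_0$.

*Step 1: almost all upper monomials are independent.* Bisect the $w'$ indices repeatedly, $\Lambda$ times. Discard the upper monomials whose two indices end in the same part, and let $M$ be the rest. The number discarded is $O(Lw^2/2^\Lambda)=o(w^2)$.

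At level $\lambda$ there are $2^\lambda$ ordered pairs $(J,K)$ of sibling parts, each part of size $\sigma=w'/2^\lambda$. The degree in the variables of $K$ separates from one another the sets $M(J,K,e)$, the sets $M(K,J,e)$, the monomials inside $J$ and those inside $K$. (When $e=E/2$, the sets $M(J,K,e)$ and $M(K,J,e)$ coincide and are used once.) So Lemma 14 applies recursively.

For each $M(J,K,e)$, put
$$a=\lceil\sigma^{1/d}\rceil,\qquad b=\left\lfloor\min\Big(a,\ \frac{\ell e}2,\ \frac{(\ell-1)(E-e)}a\Big)\right\rfloor,$$
and note that $b\to\infty$. Split $K$ into $\lceil\sigma/b^d\rceil$ pieces of size at most $b^d$. Since $2\omega(\ell e_0+1)\le4E/\ell\le E-e$, Lemma 15(2) applies to each piece. The number of pieces is at most
$$1+(1+o(1))\left[\frac{\sigma}{(\ell e/2)^d}+\frac{\sigma^2}{((\ell-1)(E-e))^d}\right].$$
We sum this over all levels, pairs and exponents, using
$$\sum_{e>e_0}e^{-d}=O(1/L),\qquad\sum_e(1-e/E)^{-d}\le g+O(1),\qquad\sum_\lambda2^\lambda\sigma^2\le w'^2.$$
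The total is at most
$$O(L^3)+O(\Lambda w/L)+(1+o(1))\frac{g\,w'^2}{((\ell-1)E)^d}.$$
By (5), (6) and $c\asymp w$, this is less than $c$. Therefore $\overline{\mathrm{rk}}_c(M)=|M|$. By Lemma 16, the sum $\sum_ju_j^{E-e_0}S_{\mu e_0}$ is direct. Modulo this sum, the space of relations among all upper monomials in $u_1,\dots,u_{w'}$ has dimension $o(w^2)$.

*Step 2: there is no relation on $w$ indices.* Suppose the upper monomials in generic $u_1,\dots,u_w$ satisfy a relation modulo $\sum_{j\le w}u_j^{E-e_0}S_{\mu e_0}$. By symmetry, we may assume it involves a monomial in $u_{w-1}$ and $u_w$. Replace these two forms by any pair from $u_{w-1},\dots,u_{w'}$. By genericity, each choice gives a relation. Each involves a monomial absent from all the others, so we obtain $\binom{w'-w+2}{2}\asymp w^2$ independent relations. This contradicts Step 1.

*Step 3: the lower layers.* The remaining generators of $T(u)$ lie in the direct sum of the spaces $u_j^{E-e_0}S_{\mu e_0}$, so we may treat each $j$ separately. Let $e$ be a power of $r$ with $r\le e\le e_0$. The $e$-th powers span $S_{\mu e}$, and $N_{\mu e}-N_{\mu e/r}\ge w-1$. Hence the $w-1$ forms $u_j^{E-e}u_k^e$ are independent modulo $u_j^{E-e/r}S_{\mu e/r}$. This space contains $u_j^{E-1}S_\mu$ and all generators with this $j$ and smaller $e$.

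Thus $\dim T(u)=P$, and we conclude by Lemma 5 and Proposition 2. ∎

*Proof of Theorem 8, part 2.* Assume $P<\infty$. From $N\le P$ we get $g=O(L)$ and $E^d=O(wL)$. By Lemma 17, a subspace of codimension $k$ is completed to $S_D$ by
$$O\big(k/w+E^{d-1}\log N\big)=O(k/w)+o(w)\tag{7}$$
generic spaces $l^{D-\mu}S_\mu$. Each unused index supplies one such space, on taking $u_j=l^\mu$. This settles the case where $N$ is at most a small constant times $w^2$. So assume $E^d\gtrsim w$, which gives $g\asymp L$.

Fix $\delta\in(0,1)$ with $(1-\delta)^2(1+\eta)>1$, and put
$$\ell=\lceil L^2\rceil,\qquad a=\lfloor(w/L)^{1/d}\rfloor,\qquad b=\lceil\ell E/a\rceil.$$
Then $b\to\infty$ and $b=O(\ell L^2)$. Form $\lfloor(1-\delta)L\rfloor$ disjoint groups of $a^d$ indices, and in each choose $\lfloor a^d/b^d\rfloor$ disjoint subsets of size $b^d$. Consider all sets $M(J,K,e)$ where $J$ is a group, $K$ is a chosen subset of another group, and $e$ is a power of $r$ with $L^3\le e\le E/L^2$.

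There are $g-O(\log L)$ such exponents, so the number of these sets is
$$(1+o(1))\frac{(1-\delta)^2g\,w^2}{(\ell E)^d}.$$
This exceeds $c$ by (5). The sets can be separated successively, first by their degrees in the groups and then by their degrees in the subsets. Apply Lemmas 15(1), 14 and 16(1) to $c$ of them. We obtain a subspace of $T(u)$ of dimension at least
$$c\,(\ell E)^d(1-L^{-2})^d=\big(1-O(L^{-2})\big)N.$$
Since $N=O(w^2L)$, its codimension is $o(w^2)$. At least $\delta w$ indices remain unused, and by (7) they complete it to $S_D$. ∎

*Proof of Corollaries 9 and 10.* Put $w_*(h)=\sqrt{2N/h}$. If $w\asymp w_*(h)$, then $\mu^d\asymp w$ gives $s\sim h/2$. Hence $P\sim hw^2/2$, that is,
$$P/N\sim\big(w/w_*(h)\big)^2.$$
Filling is monotone in $w$, so Theorem 8 gives Corollary 10.

Conversely, suppose that $|P/N-1|<\eta\le1/4$ and $w$ is large. Then $g\asymp L\asymp h$, so $w\asymp w_*(h)$, and therefore $|w/w_*(h)-1|<\eta$. The sequence $w_*(h)$ grows geometrically, so these widths form a set of upper density $O(\eta)$. By Theorem 8, this set contains all but finitely many of the widths for which the formula fails at some depth. Letting $\eta\to0$ gives Corollary 9. ∎
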